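# Sharp Tail and Moment Bounds for VRS-DEA Efficiency Scores under Constant Returns to Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the variable returns to scale data envelopment analysis (VRS-DEA) estimator with $p$ inputs and $q$ outputs when the production set is a convex cone. The data have a continuous density with convex support, positive on a compact part of the frontier; inputs are strictly positive and satisfy a tail condition. The frontier need not be smooth. Let $d=p+q$. We find the limiting distribution of the estimator at almost every point, and a tail bound for its error at an observed point that is sharp up to a constant over this class of models. For $d>2$ we identify the leading bias constant. The worst-case variance of the error is then of order $n^{-4/d}+n^{-2/(q+1)}$, with an extra logarithm when $(p,q)=(3,1)$, and covariances are $O(n^{-1-2/d})$, which is sharp for $p\ge2$. These results improve the covariance bound of Kneip et al. (2016), and their variance bound when $2p\ge q+3$. When $2p<q+3$, their variance bound is shown to be false.

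**Keywords:** asymptotics, constant returns to scale, DEA, efficiency, moments, tail bound.

## 1 Introduction

Tests of returns to scale compare averages of data envelopment analysis (DEA) scores computed with and without the restriction of constant returns to scale (CRS). They require the moments of the variable returns to scale (VRS) estimator, evaluated at the observations themselves, when CRS holds.

For strictly convex technologies, the rate and limiting distribution of the VRS-DEA estimator at a fixed point are due to Kneip et al. (1998, 2008) and Jeong and Park (2006). Park et al. (2010) treat the CRS-DEA estimator, and Kneip et al. (2015) give moment results for both. The VRS-DEA estimator under CRS is the subject of Kneip et al. (2016, Theorem 3.1). Let $d=p+q$ be the number of inputs plus outputs, and let $\Delta_i$ be the error in the score of the $i$th of $n$ firms. That theorem gives the rate $n^{2/d}$ at a fixed point, and asserts for $d>2$ that

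$$E(\Delta_i)=D_1n^{-2/d}+\widetilde O(n^{-3/d}),\tag{1.1}$$

$$\mathrm{VAR}(\Delta_i)=\widetilde O(n^{-3/d}),\tag{1.2}$$

$$\mathrm{COV}(\Delta_i,\Delta_j)=\widetilde O(n^{-1-1/d}),\tag{1.3}$$

where $\widetilde O$ hides powers of $\log n$ and $D_1$ is unspecified. Later work builds on moment results of this kind (e.g., Simar and Zelenyuk, 2020; Kneip et al., 2021); see Simar and Wilson (2026) for a survey of the field. We know of no sharpening of (1.1)–(1.3).

We drop differentiability and strict convexity, and add positivity of inputs and a tail condition that is automatic for bounded data. Our central result is

$$P(\Delta_i>h)\le C\left\{\frac1{nh^{d/2}}+\left(\frac1{n^2h^{p+1}}\right)^{1/(q+1)}\right\},$$

which is attained, up to a constant, in a Cobb–Douglas model. It yields the exact worst-case order of the variance. We also obtain the limit law, identify $D_1$, and replace (1.3) by $O(n^{-1-2/d})$.

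The variance depends on $p$ and $q$ separately. A firm whose output vector is not dominated by any mixture of the other firms' outputs receives a score of one, however inefficient it is. Such firms can form a fraction $n^{-2/(q+1)}$ of the sample. For this reason (1.2) fails, under its own assumptions, when $2p<q+3$. With one input, the boundary of the output range also contributes to $D_1$, and the remainder in (1.1) fails as well.

Several tools come from convex geometry. Bárány and Larman (1988) bound the error of a convex hull by the volume of small caps, and use Baire category to exhibit irregular behavior. Schütt (1994) obtains limiting constants without smoothness, and Besau et al. (2024) find the exponent $2/d$ for cylinders. Our volume estimate balances a primal against a dual bound, as Arya et al. (2022) do, through the log-Laplace change of variables used by Klartag (2006) and Bubeck and Eldan (2019). The use of the Efron–Stein inequality for convex hulls follows Reitzner (2003).

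Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 The Statistical Model

Write $z=(x,y)$ for inputs $x\in\mathbb R^p_+$ and outputs $y\in\mathbb R^q_+$, with superscripts for coordinates. For a production set $\Psi\subset\mathbb R^d_+$, input efficiency is

$$\theta(z)=\inf\{\theta>0\mid(\theta x,y)\in\Psi\},$$

and $z^*=(x^*,y)=(\theta(z)x,y)$ is the projection of $z$ on the frontier. Let $\mathcal X_n$ consist of iid observations $Z_i=(X_i,Y_i)$, $i\le n$, and put

$$K_n=\mathrm{conv}(\mathcal X_n)+\Gamma,\qquad\Gamma=\mathbb R^p_+\times(-\mathbb R^q_+).$$

Using $K_n$ in place of $\Psi$ gives the estimator $\widehat\theta_{\rm VRS}(z\mid\mathcal X_n)$, with $\inf\emptyset=\infty$. Its errors at the observations are

$$\Delta_i=\widehat\theta_{\rm VRS}(Z_i\mid\mathcal X_n)-\theta(Z_i)\in[0,1].$$

**Assumption 2.1.** *$\Psi$ is a closed convex cone, and $(\Psi+\Gamma)\cap\mathbb R^d_+=\Psi$.*

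**Assumption 2.2.** *(i) $Z_i$ has a density $f$ that is continuous on its closed convex support $\mathcal D\subset\Psi$; (ii) $\mathcal D^*=\{z^*\mid z\in\mathcal D\}$ is a compact subset of $\mathcal D$ on which $f>0$; and (iii) $y^1>0$ on $\mathcal D$.*

**Assumption 2.3.** *On $\mathcal D$, every input is strictly positive and $\|x\|^{p+1}f(x,y)$ is bounded.*

For $d>2$, the first two assumptions belong to the setting of Kneip et al. (2016). The third is additional.

Call a model satisfying these three assumptions *smooth* if $f$ is $C^1$ and $\theta$ is $C^3$ on $\mathcal D$, and the open segment joining any two points of $\mathcal D$ with different values of $(x/\|x\|,y/\|y\|)$ is interior to $\mathcal D$. Smooth models satisfy every assumption of their theorem. We do not assume smoothness.

## 3 Distribution and Moments of the VRS-DEA Estimator

### 3.1 The limiting quantities

Let $\rho\ge0$ be integrable on $[0,\infty)$, with positive mass on each side of $s_0$. Let $\{(u_i,s_i,w_i)\}$ be a Poisson process on $\mathbb R^{d-2}\times[0,\infty)\times\mathbb R$ with intensity $\rho(s)1\{w>\|u\|^2/2\}$. Define

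$$T(\rho,s_0)=\inf\Big\{\sum\lambda_iw_i\ \Big|\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_iu_i=0,\ \sum\lambda_is_i=s_0\Big\},\tag{3.1}$$

where finitely many weights are nonzero. Define $T^{\le}(\rho,s_0)$ likewise, with last constraint $\sum\lambda_is_i\le s_0$. Both are positive and finite almost surely.

For $z$ interior to $\mathcal D$, let the columns of $Q$ be an orthonormal basis of $\{(x',y')\mid x'\cdot x=0,\ y'^1=0\}$. The convex function

$$g_z(u)=\inf\{w\mid z^*+Qu+w(x^*,0)\in\Psi\}$$

describes the frontier. Call $z$ *regular* if $g_z(u)=b\cdot u+\frac12u\cdot H_zu+o(\|u\|^2)$ for some vector $b$ and symmetric matrix $H_z$. By Aleksandrov's theorem, applied to $\Psi\cap\{y^1=1\}$, almost every point of $\mathcal D$ is regular. For such points set

$$L_z=\theta(z)(\det H_z)^{1/d}\,T(\rho_z,1),\qquad\rho_z(s)=\|x^*\|\,y^1s^{-d-1}f(z^*/s),$$

with $\det H_z=1$ if $d=2$. Let $L$ have the mixture of these laws over $z\sim f$.

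In a smooth model every interior point is regular. Moreover $E(L)>0$, since the Hessian of a strictly convex $C^2$ function cannot be singular throughout an open set.

One more constant is needed when $p=1$ and $q\ge2$. Let $\mathcal Y$ be the projection of $\mathcal D$ on output space, and let $x^-(y)$ be the efficient input for $y$. Let $\kappa$ be the Gauss curvature of $\partial\mathcal Y$, defined almost everywhere for surface measure $dS$. Let $\partial_+\mathcal Y$ be the part of $\partial\mathcal Y$ with strictly positive outer normal. Put

$$D_\partial=\int_{\partial_+\mathcal Y}\kappa(y)^{1/d}\int_{x^-(y)}^\infty\bar f(x,y)\,E\big[T^{\le}(f(\cdot,y),x)\big]\,dx\,dS(y),\tag{3.2}$$

where $\bar f(x,y)=\int_x^\infty f(x',y)\,dx'/x'$, and the integrand is zero where $\bar f=0$.

### 3.2 The main result

Define

$$\Phi(h,t)=th^{-d/2}+\big(t^2h^{-p-1}\big)^{1/(q+1)}.$$

Let $a_n=n^{-2/d}$ if $d>2$ and $a_n=n^{-1}\log n$ if $d=2$. Let

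$$r_n=\begin{cases}n^{-4/d}&\text{if }p>q+2,\\ n^{-1}\log n&\text{if }(p,q)=(3,1),\\ n^{-2/(q+1)}&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) At every regular point, $n^{2/d}\big(\widehat\theta_{\rm VRS}(z\mid\mathcal X_n)-\theta(z)\big)\xrightarrow{\mathcal L}L_z$. Moreover $n^{2/d}\Delta_i\xrightarrow{\mathcal L}L$.*

*(ii) There is a constant $C$, depending on the model, such that*

$$P(\Delta_i>h)\le C\,\Phi(h,1/n)\qquad\text{for all }n\ge2,\ 0<h\le1.\tag{3.3}$$

*For $0<k<d/(q+1)$, $E[(n^{2/d}\Delta_i)^k]\to E(L^k)<\infty$.*

*(iii) $E(\Delta_i)=O(a_n)$. If $d>2$, then $n^{2/d}E(\Delta_i)\to D_1$, where $D_1=E(L)$ for $p\ge2$ and $D_1=E(L)+D_\partial$ for $p=1$.*

*(iv) $\mathrm{VAR}(\Delta_i)=O(r_n)$. If $p>q+2$, then $n^{4/d}\mathrm{VAR}(\Delta_i)\to\mathrm{VAR}(L)$.*

*(v) $\mathrm{COV}(\Delta_i,\Delta_j)=O(a_n/n)$ for $i\ne j$.*

For example, with five inputs and one output, the variance bound falls from $\widetilde O(n^{-1/2})$ to $O(n^{-2/3})$, and the covariance bound from $\widetilde O(n^{-7/6})$ to $O(n^{-4/3})$. For $d>2$, parts (iv) and (v) give

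$$n^{-1}\sum_i\widehat\theta_{\rm VRS}(Z_i\mid\mathcal X_n)=n^{-1}\sum_i\theta(Z_i)+E(\Delta_1)+O_P(n^{-1/2-1/d}).$$

Hence the mean score, centered at its expectation, obeys the usual central limit theorem without any smoothness of the frontier.

### 3.3 Sharpness of the bounds

**Theorem 3.2.**

*(i) For every $p,q$, some model satisfying Assumptions 2.1–2.3 has, for some $c>0$ and all large $n$,*

$$P(\Delta_i>h)\ge c\min\{1,\Phi(h,1/n)\}\ \text{ for }0<h\le\tfrac14,\qquad\mathrm{VAR}(\Delta_i)\ge cr_n.$$

*(ii) For every $p,q$ and $\varepsilon>0$, some smooth model has $\mathrm{VAR}(\Delta_i)\ge n^{-2/(q+1)-\varepsilon}$ for large $n$. Hence (1.2) is false when $d>2$ and $2p<q+3$.*

*(iii) Every model satisfying Assumptions 2.1–2.3 with $p\ge2$ and $D_1>0$ has $\limsup_n n^{1+2/d}\,\mathrm{COV}(\Delta_1,\Delta_2)>0$.*

*(iv) Let $p=1$ and $q\ge2$. For every positive sequence $\varepsilon_n\to0$, there is a smooth model in which $n^{2/d}E(\Delta_i)-D_1$ is not $O(\varepsilon_n)$. Hence the remainder in (1.1) is false in this case.*

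The two theorems are proved in Sections A.2 and A.3.

## 4 Summary and Conclusions

Under Assumptions 2.1–2.3, the error of a VRS-DEA score has a limit law at scale $n^{-2/d}$, and a polynomial tail can arise from firms near the edge of the data. For $d>2$, this tail can dominate the variance exactly when $p\le q+2$, and can enter the leading bias term exactly when $p=1$.

Three properties of the VRS-DEA scores used for testing survive: the variances vanish, the covariances are $o(1/n)$, and for $d>2$ the bias is $D_1n^{-2/d}+o(n^{-2/d})$. We give no rate for this last remainder. None exists for $p=1$, even among smooth models, and we leave the question open for $p\ge2$.

## Appendix A: Technical Details

### A.1: Notation and Lemmas

Positive constants $c,C$ depend only on the model and may change from line to line. We write $|\cdot|$ for Lebesgue measure in the appropriate dimension.

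If $\tau<1$ and $(\tau X_n,Y_n)\in K_n$, then deleting $Z_n$ from the dominating mixture and renormalizing shows that $(\tau X_n,Y_n)\in K_{n-1}$. Hence

$$\Delta_n=\min\{1,\widehat\theta_{\rm VRS}(Z_n\mid\mathcal X_{n-1})\}-\theta(Z_n),\qquad E(\Delta_n)=\int P(z\notin K_{n-1})\,\mu(dz),\tag{A.1}$$

where $\mu(A)=E\int_{\theta(Z_1)}^11\{(\tau X_1,Y_1)\in A\}\,d\tau$.

Let $B=\{z\in\mathcal D\mid\|x\|\le2\max_{\mathcal D^*}\|x\|\}$. This convex body contains all points of $\mathcal D$ with $\theta\ge1/2$. For $z\in\mathcal D$, let $z^\circ\in B$ be the point of $[z^*,z]$ with efficiency $(1+\theta(z))/2$. Note that $z\in z^\circ+\Gamma$.

In the coordinates $(\theta,x/\|x\|,y)$, Lebesgue measure has density $\|x\|^p/\theta=\|x\|^{p+1}/\|x^*\|$. By Assumption 2.3, the law of $Z_1$ has a bounded density in these coordinates, and hence so does $\mu$. The images of both measures under $z\mapsto z^\circ$ therefore have bounded Lebesgue densities on $B$.

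**Caps.** Let $\Xi=\{(-\alpha,\beta)\mid\alpha\in\mathbb R^p_+,\ \beta\in\mathbb R^q_+\}$ be the polar cone of $\Gamma$. For $\xi\in\mathbb R^d$ put

$$\phi(\xi)=\max_{z\in B}\xi\cdot z,\qquad G(z,\xi)=\phi(\xi)-\xi\cdot z,$$

$$\mathcal C_\lambda(\xi)=\{z\in B\mid G(z,\xi)\le\lambda\},\qquad V(\xi)=|\mathcal C_1(\xi)|.$$

Shrinking toward a maximizer gives $|\mathcal C_{a\lambda}(\xi)|\le a^d|\mathcal C_\lambda(\xi)|$ for $a\ge1$. If $\xi\in\Xi$, some maximizer lies in $\mathcal D^*$. Since $f\ge c$ on a fixed neighborhood of $\mathcal D^*$ in $\mathcal D$, shrinking by a fixed ratio gives

$$P(Z_1\in\mathcal C_\lambda(\xi))\ge c|\mathcal C_\lambda(\xi)|,\qquad\xi\in\Xi.\tag{A.2}$$

**Two cited results.** Let $g$ be a log-concave density on $\mathbb R^k$ with mean $\bar z$ and covariance $\Sigma$. Every closed half-space containing $\bar z$ has mass at least $1/e$, and

$$\sup g\le C_k\,g(\bar z),\qquad\sup g\le C_k(\det\Sigma)^{-1/2}\tag{A.3}$$

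(Lovász and Vempala, 2007, Lemma 5.12 and Theorem 5.14).

Next, suppose a law on $\mathbb R^d$ gives mass at least $a>0$ to each closed half-space containing $z$. Then for some $N\le(3d+1)/a$, the convex hull of $N$ independent draws contains $z$ with probability at least $1/2$ (Hayakawa et al., 2023, Theorem 16).

**Depth.** Let $\Lambda(\xi)=\log\int_Be^{\xi\cdot z}dz$. The law $P_\xi$ with density $e^{\xi\cdot z-\Lambda(\xi)}$ on $B$ has mean $\nabla\Lambda(\xi)$ and covariance $\nabla^2\Lambda(\xi)$. For $z\in\mathrm{int}\,B$ define

$$v(z)=\min_{\xi\in\Xi}\int_Be^{\xi\cdot(z'-z)}dz'.$$

The minimizer $\xi(z)$ exists and is unique, by coercivity and strict convexity. Let $J(z)$ index its nonzero coordinates, and let $\bar z=\nabla\Lambda(\xi(z))$. The first-order conditions are

$$\eta\cdot(\bar z-z)\ge0\ \text{ for }\eta\in\Xi,\qquad\bar z^j=z^j\ \text{ for }j\in J(z).\tag{A.4}$$

**Lemma A.1.** *For $z\in\mathrm{int}\,B$:*

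*(a) $G(z,\xi(z))\le C$;*

*(b) $v(z)\ge cV(\xi(z))$, and $v(z)\le Ce^{G(z,\eta)}V(\eta)$ for all $\eta\in\Xi$;*

*(c) $P(z\notin K_n)\le2e^{-cnv(z)}$.*

*Proof.* By (A.4), the density of $P_{\xi(z)}$ at its mean is $1/v(z)$. Its maximum is $e^{G(z,\xi(z))}/v(z)$, so (A.3) gives (a). Part (b) holds because $\int_Be^{-G(z',\eta)}dz'=\int_0^\infty e^{-\lambda}|\mathcal C_\lambda(\eta)|\,d\lambda$ lies between $cV(\eta)$ and $CV(\eta)$.

For (c), let $\gamma_1,\dots,\gamma_d$ be the signed coordinate vectors generating $\Gamma$. Mix the law of $Z_1$, with weight $1/2$, and atoms of weight $1/(2d)$ at the points $z+\gamma_j$. Consider a half-space $\{z'\mid\eta\cdot z'\ge\eta\cdot z\}$. If $\eta\notin\Xi$, it contains an atom. If $\eta\in\Xi$, it contains $\bar z$, so it has $P_{\xi(z)}$-mass at least $1/e$ and meets $B$ in volume at least $cv(z)$. By (A.2) and $v\le|B|$, its mass under the mixture is at least $cv(z)$ in both cases.

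The $\gamma_j$ are linearly independent. So if $z$ is in the convex hull of some atoms and some of $Z_1,\dots,Z_N$, the observations have positive total weight and $z\in K_N$. Thus $P(z\notin K_N)\le1/2$ for some $N\le C/v(z)$. Splitting the sample into blocks of size $N$ proves (c). ∎

**Lemma A.2.** *For $0<h\le1$ and $t>0$, the set*

$$A=\{z\in\mathrm{int}\,B\mid v(z)\le t,\ h/2\le1-\theta(z)\le h\}$$

*has volume at most $Ch\,\Phi(h,t)$.*

*Proof.* Put $\sigma=\Phi(h,t)$ and $R=1/h+1/\sigma$. The coordinates above give $|A|\le Ch$, so assume $\sigma<1/2$. The definition of $\Phi$ implies

$$t\,h^{-(p-1)/2}R^{(q-1)/2}\le Ch\sigma.\tag{A.5}$$

*Step 1: ends of rays.* By CRS, $\theta$ is constant on rays from the origin. The set $\{rz\mid z\in A,\ 1\le r\le2\}$ therefore has volume at most $Ch$, so the rays meeting $A$ have spherical measure at most $Ch$. Each ray meets $B$ in an interval. Hence the points $z\in A$ for which $(1+\sigma)z$ or $(1-\sigma)z$ lies outside $B$ have volume at most $Ch\sigma$. Discard them.

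*Step 2: range of the multipliers.* For a remaining point write $\xi=\xi(z)=(-\alpha,\beta)$. Lemma A.1(a) gives

$$\xi\cdot(z'-z)\le C\qquad\text{for all }z'\in B.\tag{A.6}$$

Taking $z'=z^*$ gives $\|\alpha\|\le C/h$, since inputs are bounded away from zero. Taking $z'=(1\pm\sigma)z$ gives $|\xi\cdot z|\le C/\sigma$, and so $|\phi(\xi)|\le C/\sigma$. Evaluating $\xi$ at a fixed interior point of $B$ then gives $\|\beta\|\le CR$. Finally, $\phi$ increases in $\beta^1$ at rate at least $\min_By^1>0$. Given the other coordinates, $\beta^1$ is thus confined to an interval of length $C/\sigma$.

*Step 3: change of variables.* Fix $J$, and let $S$ be a set of remaining points with $J(z)=J$. If $J$ has at most one element, the caps $\{z'\in B\mid\xi(z)\cdot(z'-z)\ge0\}$, $z\in S$, are nested and cover $S$. Each has volume at most $v(z)$. Hence $|S|\le t\le h\sigma$.

Otherwise let $\pi$ be the projection on $\mathbb R^J$, and let $b(\zeta)$ be the volume of the fiber of $B$ over $\zeta$, with $b=1$ on $B$ if $J$ contains all coordinates. The marginal of $P_{\xi(z)}$ on $\mathbb R^J$ is log-concave. Its mean is $\pi z$, and its density there is $b(\pi z)/v(z)$. Its covariance is the Jacobian matrix at $\xi(z)$ of the map $\pi\nabla\Lambda$ on $\mathbb R^J$, and this map sends $\xi(S)$ onto $\pi S$. By (A.3), change of variables and the Cauchy–Schwarz inequality,

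$$\int_{\pi S}b^2\le C(\sup_Sv)^2\,|\xi(S)|,\qquad|S|\le\int_{\pi S}b\le C(\sup_Sv)\,|\xi(S)|^{1/2}|\pi S|^{1/2}.\tag{A.7}$$

If $J$ contains all coordinates, the first inequality, Step 2 and (A.5) give $|S|\le Ct^2\sigma^{-1}h^{-p}R^{q-1}\le Ch\sigma$.

*Step 4: some multipliers vanish.* Let $J$ be a proper subset with at least two elements, so that $d\ge3$. Put $S_k=\{z\in S\mid2^k\le1+\|\xi(z)\|<2^{k+1}\}$. By Lemma A.1(a), $\pi S_k$ lies within $C2^{-k}$ of the boundary of $\pi B$, so $|\pi S_k|\le C2^{-k}$. As $J$ omits a coordinate, $|\xi(S_k)|\le C\min(2^k,1/h)^{p-1}2^{kq}$. Thus

$$|S_k|\le Ct\min(2^k,1/h)^{(p-1)/2}\,2^{k(q-1)/2}.$$

If $q\ge2$, summing over $2^k\le CR$ and using (A.5) finishes the proof. If $q=1$, then $p\ge2$, and the same summation handles the points with $\beta\le M/h$, for any fixed $M$.

*Step 5: one output.* Let $q=1$ and $\beta>M/h$ on $S$, with $M$ a large constant. Then $\beta$ is of order $2^k$ on $S_k$. Since $|G(\cdot,\xi)-G(\cdot,(0,\beta))|\le C/h$ on $B$, Lemma A.1 shows that $v(z)$ and $V(0,\beta)$ agree up to a factor $Ch^{-d}$.

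Among sections of $B$ at output levels in the upper half of its range, a lower section has at least $2^{-p}$ times the volume of a higher one, by convexity. Hence $\beta'V(0,\beta')\le2^p\beta V(0,\beta)$ for $\beta'\ge\beta\ge M$. If $S_{k_0}$ is the first nonempty level, it follows that

$$\sup_{S_k}v\le t\min\{1,Ch^{-2d}2^{k_0-k}\}.$$

These bounds sum to at most $Ct\log(2/h)$. Let $J$ contain $p'$ inputs. By (A.7), any $S'\subset S$ with $|\pi(S'\cap S_k)|\le\varepsilon2^{-k}$ for all $k$ satisfies

$$|S'|\le Ct\log(2/h)\,h^{-p'/2}\varepsilon^{1/2}.\tag{A.8}$$

With $\varepsilon=C$ and (A.5), this settles $p'\le p-2$.

*Step 6: exactly one input is omitted.* Say it is the first. Write $z=(x^1,\tilde x,y)$, $r=\|\tilde x\|$ and $\theta=\theta(z)$. Let $\psi(\tilde x)$ be the largest output in $\pi B$ over $\tilde x$; it is concave. Let $r_0$ be the smallest radius maximizing $\psi$ on the ray through $\tilde x$.

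First consider the points with $(1-2h)r<r_0<(1+h)r$. Their $\tilde x$ lie in a set of volume at most $Ch$, and $\psi(\tilde x)-y\le C/\beta$ by (A.6). Hence (A.8) applies with $\varepsilon=Ch$ and gives the required bound.

We claim that $b(\pi z)\ge ch$ at all other points. There are two cases. In each we choose $z'\in B$ with $y'=\psi(\tilde x')\ge y$ and $\|\tilde x'-\tilde x\|\le Ch$. Then (A.6) gives $y'-y\le C/\beta\le Ch/M$.

- If $(1+h)r\le r_0$, take $\tilde x'=(1+h)\tilde x$. Since $\psi$ increases strictly up to radius $r_0$ and $z'^*\in B$, we have $\theta(z')=1$. Also $(y'/y)z^*\in\Psi$, and $(y'/y)\theta<1+h$ for large $M$. Therefore $x'^1\le(y'/y)\theta x^1\le x^1-ch$. The point $z''\in[z^*,z']$ with $\tilde x''=\tilde x$ thus has $x''^1\le x^1-ch$. Pair it with $z$.
- If $(1-2h)r\ge r_0$, take $\tilde x'=(1-2h)\tilde x$. Then $x'^1\ge\theta x^1$, for otherwise $z'$ would use less of every input than $z^*$. The point $z''\in[z',z]$ with $\tilde x''=\theta\tilde x$ gives weight at least $1/2$ to $z$, so $x''^1\ge\theta x^1+ch$. Pair it with $z^*$.

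In either case the pair lies in a cap $\mathcal C=\mathcal C_C(\xi)$. The two points have the same $\tilde x$, first inputs at least $ch$ apart, and outputs at most $C/\beta$ apart. Shrinking $B$ toward a maximizer of $\xi$ shows that $\mathcal C$ contains a ball of radius $c/\beta$. By convexity of $\mathcal C-\mathcal C$, the cap therefore has a chord of length $ch$ parallel to the first axis. The marginal density of $P_\xi$ is thus at least $ch/v(z)$ somewhere, and the first inequality in (A.3) proves the claim.

By (A.7) and Step 2, the points covered by the claim have volume at most $(ch)^{-1}\int_{\pi S}b^2\le Ct^2\sigma^{-1}h^{-p}\le Ch\sigma$. ∎

The next lemma adapts the parabolic rescaling used by Jeong and Park (2006), leaving one coordinate unscaled. Let $O_M=\{(u,s,w)\mid\|u\|\le M,\ s\ge0,\ |w|\le M\}$.

**Lemma A.3.** *Let $\rho,s_0$ be as in (3.1). Take $n$ iid points with density $f_n$ supported on $\{s\ge0,\ w\ge g_n(u)\}$. Suppose that $g_n\ge0$ is convex, $g_n(0)=0$, and $g_n(u)\to\frac12u\cdot Hu$ locally uniformly. Suppose also that $nf_n\to\rho(s)1\{w>\frac12u\cdot Hu\}$ in $L^1(O_M)$ for every $M$.*

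*Let $T_n$ be the value of the program (3.1) for these points. If $s$ is uniformly bounded, then $T_n\xrightarrow{\mathcal L}(\det H)^{1/d}T(\rho,s_0)$. The same holds for $T^{\le}$, without boundedness of $s$. In both cases, with probability tending to one, there is an affine $\ell_n$ with $\ell_n(u_i,s_i)\le w_i$ for all $i$ and $\ell_n(0,s_0)=T_n$. Its coefficients are $O_P(1)$, and for $T^{\le}$ it is nonincreasing in $s$.*

*Proof.* On each $O_M$, the sample converges in total variation to the Poisson process with the limiting intensity. Almost surely that process has a point over each open orthant at $(0,s_0)$. So for large $M$ and small $\delta$, with probability close to one, the $(u,s)$-parts of the points in $O_M$ have the $\delta$-ball around $(0,s_0)$ in their convex hull.

On this event, linear programming duality supplies $\ell_n$, both for the full program and for its restriction to any $O_{M'}$ with $M'\ge M$. It is nonnegative at $(0,s_0)$ and at most $M$ on the ball, so its gradient has norm at most $M/\delta$. Consequently $\ell_n(u,s)\le M_1(1+\|u\|)$ on the support, with $M_1$ independent of $M'$.

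Suppose $H$ is nonsingular. By convexity of $g_n$, for large $M'$ and $n$ every point of the support outside $O_{M'}$ has $w>M_1(1+\|u\|)$. The restricted dual solution is then feasible for the full program, so the two values agree. The same holds for the Poisson process. This proves convergence, and a linear change of $(u,w)$ produces the factor $(\det H)^{1/d}$.

If $H$ is singular, the limiting process contains the one for $H+\varepsilon I$, for each $\varepsilon>0$, so its value is zero. Bound $T_n\ge0$ above by its restriction to $O_M$, and let $n\to\infty$ and then $M\to\infty$. ∎

If $m$ is the smaller of the masses of $\rho$ on the two sides of $s_0$, the orthant argument also gives

$$P(T(\rho,s_0)>w)\le2^{d-1}\exp(-cmw^{d/2}).\tag{A.9}$$

The last lemma passes from an oscillatory kernel to a positive one, in the spirit of Carbery et al. (1999).

**Lemma A.4.** *The kernel $e^{-G(z,\xi)}$ defines an operator from $L^2(\mathbb R^d)$ to $L^2(B)$ of norm at most $(2\pi)^{d/2}$.*

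*Proof.* Take bounded, compactly supported $F_1,F_2$ of unit norm, and put

$$I(\zeta)=\zeta^{d/2}\int_B\int_{\mathbb R^d}e^{-\zeta G(z,\xi)}F_1(z)F_2(\xi)\,d\xi\,dz.$$

This function is analytic for $\mathrm{Re}\,\zeta>0$ and continuous up to the boundary. Since $G\ge0$, it is $O(|\zeta|^{d/2})$ there. For $\zeta=i\tau$ the kernel is $e^{-i\tau\phi(\xi)}e^{i\tau\xi\cdot z}$, so Plancherel's theorem gives $|I(i\tau)|\le(2\pi)^{d/2}$. The Phragmén–Lindelöf principle gives $|I(1)|\le(2\pi)^{d/2}$. ∎

### A.2: Proof of Theorem 3.1

**Part (i).** Following Kneip et al. (2016), normalize by the first output. With $b=\nabla g_z(0)$, give each $z'\in\mathcal D$ coordinates $(u,s,w)$ through

$$z'=s^{-1}\big\{z^*+n^{-1/d}Qu+(n^{-1/d}b\cdot u+n^{-2/d}w)(x^*,0)\big\}.$$

Here $s=y^1/y'^1$ is bounded above and below, and the Jacobian is $n^{-1}\|x^*\|y^1s^{-d-1}$. The set $\Psi$ becomes $\{w\ge g_n(u)\}$, where $g_n(u)=n^{2/d}\{g_z(n^{-1/d}u)-n^{-1/d}b\cdot u\}$.

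The closed interval $I=\{s\mid z^*/s\in\mathcal D\}$ has 1 in its interior. For $s\in\mathrm{int}\,I$ we have $z^*/s=\tilde z^*$ for an interior point $\tilde z$ of $\mathcal D$, obtained by mixing $z$ with some $z^*/s'$, $s'\in I$. Any $z'\in\Psi$ near $\tilde z^*$ lies between $(x'/\theta(\tilde z),y')\in\mathcal D$ and the projection of that point. Hence $\mathcal D$ coincides with $\Psi$ near $z^*/s$. By bounded convergence, Lemma A.3 applies with $\rho=\rho_z$ and $s_0=1$.

Feasible weights $\lambda_i$ give DEA weights $\lambda_is_i$, so

$$\theta(z)\le\widehat\theta_{\rm VRS}(z\mid\mathcal X_n)\le\theta(z)(1+n^{-2/d}T_n).\tag{A.10}$$

This suffices if $H_z$ is singular. Suppose it is not. The quantities $1/s$, $n^{-1/d}u/s$ and $n^{-2/d}w/s$ are fixed linear functions of $z'$. Therefore $n^{-2/d}(\ell_n(u,s)-w)/s\le0$ defines a half-space containing the sample. Its normal converges in probability to an outer normal $\xi_0\in\Xi$ of $\Psi$ at $z^*$.

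Since $H_z$ is nonsingular, the tangent hyperplane meets $\Psi$ near $z^*$ only along the ray through $z^*$. If $\xi_0^j=0$, it would also meet $\Psi$ along a segment from $z^*$ in direction $\gamma_j$. Thus $\xi_0$ is interior to $\Xi$. With probability tending to one, the half-space then contains $K_n$, and the upper bound in (A.10) is an equality. This proves the first assertion. The second follows from (A.1) by conditioning on $Z_n$.

**Part (ii).** Suppose $\Delta_n>h$, and write $\theta=\theta(Z_n)<1-h$. For $\vartheta\in[1-h/2,1-h/4]$, the point $(\theta X_n/\vartheta,Y_n)$ lies in $B$ and has efficiency $\vartheta$. It lies outside $K_{n-1}$, because $\theta/\vartheta\le\theta+h$. Averaging over $\vartheta$ and using Lemmas A.1(c) and A.2,

$$P(\Delta_n>h)\le\frac Ch\int_{B\cap\{h/4\le1-\theta\le h/2\}}e^{-cnv(z)}dz\le C\int_0^\infty e^{-ca}\,\Phi(h,a/n)\,da.$$

Since $\Phi(h,at)\le(1+a)\Phi(h,t)$, this proves (3.3).

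Now $E(\Delta_n^k)\le C\int_0^1h^{k-1}\min\{1,\Phi(h,1/n)\}\,dh$. The two terms of $\Phi$ contribute as follows.

- The first contributes $O(n^{-2k/d})$, $O(n^{-1}\log n)$ or $O(n^{-1})$, according as $d>2k$, $d=2k$ or $d<2k$. If $d>2k$, the range $h>Mn^{-2/d}$ accounts for at most $CM^{k-d/2}n^{-2k/d}$.
- The second exceeds the first only if $q\ge2$ and $h>n^{-2/(d+2)}$. On that range it contributes $O(n^{-2/(q+1)})$ if $p+1<k(q+1)$. Otherwise $d>2k$, and it contributes $O(n^{-2(k+1)/(d+2)}\log n)=o(n^{-2k/d})$.

For $k<d/(q+1)$ these bounds make $(n^{2/d}\Delta_n)^k$ uniformly integrable, which completes (ii).

**Parts (iii) and (iv).** Taking $k=1$ and $k=2$ above proves everything except the limit of the bias when $p=1$ and $q\ge2$. In that case $\mu$ has density $\bar f$. Fix $0<\varepsilon<1/2$, and split the integral in (A.1) into $I_n+I_n'$ according as $1-\theta(z)\le\varepsilon$ or not.

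We have $I_n=E\min\{\Delta_n,\theta(Z_n)\varepsilon/(1-\varepsilon)\}$, and the second term of $\Phi(h,1/n)$ is now $(nh)^{-2/d}$. By (i) and (3.3), all limit points of $n^{2/d}I_n$ lie in $[E(L),E(L)+C\varepsilon^{1-2/d}]$. It remains to show that $n^{2/d}I_n'$ tends to the integral (3.2) restricted to $1-\theta>\varepsilon$; the result then follows as $\varepsilon\to0$.

Fix $y_0\in\mathrm{int}\,\mathcal Y$. For $\bar y\in\partial\mathcal Y$ with unit outer normal $\nu$, let $e=(y_0-\bar y)/(\nu\cdot(\bar y-y_0))$. Substitute $y=\bar y+n^{-2/d}we$. For bounded $w$, $n^{2/d}dy=(1+o(1))\,dw\,dS(\bar y)$ uniformly.

*The range $w>M$.* Here $y$ is at distance at least $\delta=cMn^{-2/d}$ from $\partial\mathcal Y$. At $z^\circ$, (A.6) gives $\|\alpha\|\le C_\varepsilon$. Applied to the frontier point over $y+\delta\beta/\|\beta\|$, it also gives $\|\beta\|\le C_\varepsilon/\delta$. Steps 3 and 4 of Lemma A.2, with these bounds on the multipliers, show that such points $z^\circ$ with $v\le t$ have volume at most $C_\varepsilon(t^2\delta^{-q}+t\delta^{-(q-1)/2})$. By Lemma A.1(c), this range contributes at most $C_\varepsilon M^{-(q-1)/2}$ to $n^{2/d}I_n'$, for $M\ge1$.

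*The range $w\le M$.* Since $\bar f\le Cx^{-2}$, dominated convergence applies, and we need only the pointwise limit of the integrand. Let $x^+(y)\le\infty$ be the upper end of the fiber of $\mathcal D$ over $y$. It is concave and upper semicontinuous, while $x^-$ is continuous because its graph $\mathcal D^*$ is compact. Almost every $\bar y$ is a point of twice differentiability of $\partial\mathcal Y$ and of approximate continuity of $x^+|_{\partial\mathcal Y}$. Fix such a point.

Along the radial approach $x^+(y)\to x^+(\bar y)$, so $\bar f(x,y)\to\bar f(x,\bar y)$. We may therefore assume $x>x^-(\bar y)$ and $\bar f(x,\bar y)>0$.

Give the observations coordinates $s=x'$ and $y'=\bar y+n^{-1/d}Qu+n^{-2/d}w'e$, where $Q$ now spans the tangent space of $\partial\mathcal Y$ orthonormally. The rescaled boundary tends to a paraboloid with $\det H=\kappa(\bar y)$. For fixed $w'$, the radial projection of $y'$ from $y_0$ to $\partial\mathcal Y$ is bi-Lipschitz in $n^{-1/d}u$ and lies within $O(n^{-1/d})$ of $\bar y$. Concavity, semicontinuity and approximate continuity therefore give $x^+(y')\to x^+(\bar y)$ in measure, on bounded sets above the paraboloid. As $f\le Cx^{-2}$, Lemma A.3 applies to $T^{\le}$ with $\rho=f(\cdot,\bar y)$ and $s_0=x$.

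The objective values of feasible weights form an interval with lower end $T_n$. Its upper end tends to infinity in probability, by the orthant argument applied to points with large $w'$. Thus $P((x,y)\notin K_{n-1})\le P(T_n>w)+o(1)$. There are four cases.

- If $\kappa=0$, this bound tends to zero for $w>0$.
- If $\kappa>0$ and $\nu$ is strictly positive, the half-space $\{w'\ge\ell_n(u,s)\}$ has its normal in $\Xi$ with probability tending to one. The bound is then asymptotically an equality. For almost every $w$ its limit is $P(\kappa^{1/d}T^{\le}(\rho,x)>w)$.
- If $\nu$ has a negative coordinate, some point of $\mathcal Y$ near $\bar y$ exceeds $\bar y$ in every output and has efficient input below $x$. An observation dominates a neighborhood of $(x,\bar y)$ with positive probability, so the limit is zero.
- Points with $\kappa>0$ and $\nu^j=0$ form a null set. They lie on the cylinder circumscribed about $\mathcal Y$ in the $j$th direction, and each generator contains at most one of them.

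Integrating over $w\le M$ and letting $M\to\infty$ gives the required limit.

**Part (v).** Summing Lemma A.2 over dyadic $h$, as in part (ii), gives

$$|\{v\le a/n\}|\le C(1+a)\,a_n\qquad\text{for all }a>0.\tag{A.11}$$

For $\xi\in\Xi$ let

$$N(\xi)=\{\eta\mid|(\eta-\xi)\cdot(z-z')|<1/4\text{ for all }z,z'\in\mathcal C_1(\xi)\}.$$

Enclosing the cap in an ellipsoid of comparable volume shows that $|N(\xi)|\ge c/V(\xi)$. Let $z_0$ maximize $\xi$ on $B$. For $\eta\in N(\xi)$ and $z\in B$, shrinking toward $z_0$ gives $|(\eta-\xi)\cdot(z-z_0)|\le\frac14\max\{1,G(z,\xi)\}$. In particular $G(z_0,\eta)\le1/4$, and

$$\mathcal C_{1/4}(\xi)\subset\mathcal C_{3/4}(\eta)\subset\mathcal C_1(\xi)\subset\mathcal C_{3/2}(\eta)\subset\mathcal C_2(\xi).\tag{A.12}$$

Hence $V(\eta)$ and $V(\xi)$ are comparable.

Let $\Xi^+=\bigcup_{\xi\in\Xi}N(\xi)$. If $\eta\in\Xi^+$ and $V(\eta)\le t$, then (A.12) and Lemma A.1(b) give $\mathcal C_1(\eta)\subset\{v\le Ct\}$ up to a null set. Applying the adjoint operator in Lemma A.4 to the indicator of this set yields

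$$\int_{\Xi^+\cap\{V\le t\}}V(\eta)^2d\eta\le C|\{v\le Ct\}|.$$

With (A.11), this gives

$$\int_{\Xi^+}V^{2+j}e^{-cnV}d\eta\le Cn^{-j}a_n,\qquad j=1,2.\tag{A.13}$$

For $i<n$ let

$$\delta_i=\int_{\theta(Z_i)}^11\{(\tau X_i,Y_i)\in K_n\setminus K_{n-1}\}\,d\tau$$

be the fall in the $i$th score caused by adding $Z_n$. Let $\chi(\eta)$ indicate that $\eta\in\Xi^+$ and that $\mathcal C_{3/4}(\eta)$ contains none of $Z_3,\dots,Z_{n-1}$. For $n\ge4$, (A.2) and (A.12) give $E\chi(\eta)\le e^{-cnV(\eta)}$.

If $z\in\mathcal D\cap K_n\setminus K_{n-1}$, separate $z$ strictly from $K_{n-1}$. The separating normal lies in $\Xi$, and the side containing $z$ contains $Z_n$. After rescaling the normal, some cap $\mathcal C_1(\xi)$, $\xi\in\Xi$, contains $z^\circ$ and $Z_n^\circ$ but none of $Z_1,\dots,Z_{n-1}$. Integration over $N(\xi)$ shows that

$$1\{z\in K_n\setminus K_{n-1}\}\le C\int V(\eta)\chi(\eta)\,1\{z^\circ,Z_n^\circ\in\mathcal C_{3/2}(\eta)\}\,d\eta.$$

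The resulting upper bounds for $\delta_1$ and $\delta_2$ are conditionally independent given $Z_3,\dots,Z_n$. Each has conditional mean at most $CU(Z_n^\circ)$, where

$$U(z)=\int V(\eta)^2\chi(\eta)\,1\{z\in\mathcal C_{3/2}(\eta)\}\,d\eta.$$

Fubini's theorem, Lemma A.4 and (A.13) now give

$$E(\delta_1)\le CE\int_BU\le Ca_n/n,\qquad E(\delta_1\delta_2)\le CE\int_BU^2\le CE\int V^4\chi\le Ca_n/n^2.$$

Thus $R_n=\sum_{i<n}\delta_i$ satisfies $E(R_n)+E(R_n^2)\le Ca_n$.

Let $S_n=\sum_{i\le n}\Delta_i$, and define $S_{n-1}$ likewise from $\mathcal X_{n-1}$. Then $S_n-S_{n-1}=\Delta_n-R_n$. The Efron–Stein inequality gives $\mathrm{VAR}(S_n)\le nE(S_n-S_{n-1})^2\le Cna_n$. Finally,

$$\mathrm{VAR}(S_n)=n\mathrm{VAR}(\Delta_1)+n(n-1)\mathrm{COV}(\Delta_1,\Delta_2),\tag{A.14}$$

and $\mathrm{VAR}(\Delta_1)\le E(\Delta_1)\le Ca_n$. This proves (v). ∎

### A.3: Proof of Theorem 3.2

In all examples $f$ is uniform and $\Psi=\{z\in\mathbb R^d_+\mid\|y\|\le F(x)\}$, where $F(x)=(x^1\cdots x^p)^{1/p}$. Thus $\theta(z)=\|y\|/F(x)$.

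**Part (i).** Let $\mathcal Y$ be a ball in the open positive orthant, let $R$ be large, and take

$$\mathcal D=\{z\in\Psi\mid y\in\mathcal Y,\ \|z\|\le R\}.\tag{A.15}$$

Assumptions 2.1–2.3 hold. Let $\sigma=\min\{\Phi(h,1/n),c_0\}$ with $c_0$ small. With probability at least $c\sigma$, the point $Z_n=(x,y)$ has $\theta\in[1/3,1/2]$, and $y$ is within $\sigma$ of a point $\bar y\in\partial\mathcal Y$ with normal $\nu\ge0$. Condition on such a point, and put

$$\ell_1(z')=\nabla F(x)\cdot x'-y\cdot y'/\|y\|,\qquad\ell_2(z')=\nu\cdot(\bar y-y').$$

Both functions are nonnegative on $\mathcal D$ and nondecreasing along $\Gamma$. At $((\theta+h)x,y)$, the function $\ell_1/h+\ell_2/\sigma$ is at most a constant $C_0$. Hence $\Delta_n>h$ if no other observation lies in $O=\mathcal D\cap\{\ell_1/h+\ell_2/\sigma\le C_0\}$. Now

$$\ell_1(z')=[\nabla F(x)\cdot x'-F(x')]+[F(x')-\|y'\|]+[\|y'\|-y\cdot y'/\|y\|]$$

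is a sum of nonnegative terms. On $O$, the directions of $x'$ and $y'$ are therefore within $C\sqrt h$ of those of $x$ and $y$, and $F(x')-\|y'\|\le Ch$. Also $y'$ lies in a cap of $\mathcal Y$ of depth $C\sigma$, and $\nu\cdot y'\ge c$. Consequently

$$|O|\le Ch^{(p+1)/2}\min\{\sigma h^{(q-1)/2},\sigma^{(q+1)/2}\}\le C/n.$$

So $O$ contains no other observation with probability at least $c$, which proves the tail bound. The variance bound follows from $E(\Delta_n)\le Ca_n$ and

$$\mathrm{VAR}(\Delta_n)\ge\tfrac12\int_{2E(\Delta_n)}^{1/4}hP(\Delta_n>h)\,dh.$$

**Part (ii).** Fix a unit vector $y_0$ with positive entries, a radius $r<\min_jy_0^j$, and an integer $k>d$. Let $\mathcal D$ consist of the points of $\Psi$ with

$$\|y\|^2+(\|x\|-\sqrt p)_+^k\le1,\qquad\|y-y_0\|^2+\delta\|x\|^2\le r^2.$$

Here $\delta>0$ is so small that, given the first constraint, the second is slack for $\|y-y_0\|\le r/2$.

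This model is smooth. The cone $\Psi$ has the required segment property, and the second constraint is strictly convex. If the first held with equality along a nondegenerate segment, then $y$ would be constant on it, with $\|x\|\le\sqrt p$ and $\|y\|=1$. But $F(x)\ge1$ and $\|x\|\le\sqrt p$ force $x=(1,\dots,1)$, a contradiction.

Put $\sigma=n^{-2/(q+1)}$ and $\tau=\sigma^{1/k}$. Consider the points with

$$1-2\sigma\le\|y\|^2\le1-\sigma,\qquad\|y-y_0\|\le r/2,\qquad\tau/2\le\sqrt p\,(x^j-1)\le\tau\ \text{ for all }j.$$

They lie in $\mathcal D$, have probability at least $c\sigma\tau^p$, and satisfy $1-\theta\ge c\tau$. For each of them the half-space $\{y'\cdot y\ge\|y\|^2\}$ has probability at most $C/n$. If it contains no other observation, the estimated score is one. Hence $P(\Delta_n\ge c\tau)\ge c\sigma\tau^p$. Since $E(\Delta_n)=o(\tau)$, we obtain $\mathrm{VAR}(\Delta_n)\ge c\sigma^{1+(p+2)/k}$. Take $k$ large.

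**Part (iii).** Let $b_n$ be the bias at sample size $n$. Then $E(R_n)=(n-1)(b_{n-1}-b_n)$. Since $b_n\sim D_1a_n$ with $D_1>0$, summation shows that $E(R_n)\ge ca_n$ along a subsequence.

The variable $R_n$ vanishes unless $Z_n^\circ\notin K_{n-1}$. Let $A_M=\{v(Z_n^\circ)\le M/n\}$. Lemma A.1(c), (A.11) and the Cauchy–Schwarz inequality give

$$P(A_M)\le C(1+M)a_n,\qquad E(R_n1_{A_M^c})\le Ce^{-cM}a_n.$$

Fix $M$ large, and put $\varphi=E(R_n\mid Z_n)$. Along the subsequence $E(\varphi1_{A_M})\ge ca_n$, so $E(\varphi^2)\ge ca_n$. Both $(E\varphi)^2$ and $E(\Delta_n^2)$ are $o(a_n)$, the latter because $p\ge2$. Therefore

$$\mathrm{VAR}(S_n)\ge n\mathrm{VAR}\big(E(S_n\mid Z_n)\big)=n\mathrm{VAR}\big(E(\Delta_n\mid Z_n)-\varphi\big)\ge cna_n,$$

and (A.14) gives the assertion.

**Part (iv).** In (A.15), let $\mathcal Y$ range over a small open Hausdorff neighborhood $\mathcal K$ of the ball, among convex bodies. As $p=1$, the model is smooth whenever $\mathcal Y$ is strictly convex. Such bodies form a residual subset of the Baire space $\mathcal K$ (Klee, 1959). For each $n$, the function $B_n(\mathcal Y)=n^{2/d}E(\Delta_n)$ is continuous, because the sampling law is continuous in total variation.

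The term $E(L)$ is also continuous in $\mathcal Y$. At each interior point, $\rho_z$ varies continuously in $L^1$. The proof of Lemma A.3, applied to Poisson processes, and (A.9) then show that $E(L_z)$ varies continuously. Moreover (A.9) gives $E(L_z)\le C\,\mathrm{dist}(y,\partial\mathcal Y)^{-2/d}$, which is uniformly integrable since $d>2$.

In contrast, $D_\partial$ is zero for polytopes and positive for smooth bodies of positive curvature. Both classes are dense. Hence $D_1$ is not continuous on any nonempty open subset of $\mathcal K$.

Suppose $B_n-D_1=O(\varepsilon_n)$ for every strictly convex $\mathcal Y\in\mathcal K$. The closed sets

$$\{\mathcal Y\mid|B_n(\mathcal Y)-B_k(\mathcal Y)|\le M(\varepsilon_n+\varepsilon_k)\text{ for all }n,k\},\qquad M=1,2,\dots,$$

then cover a residual set, so one of them has nonempty interior. There $B_n\to D_1$ uniformly, and $D_1$ is continuous. This is a contradiction. ∎
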